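# THE DEFECT IN PESIN'S FORMULA FOR NONLINEAR AUTOREGRESSIVE MODELS WITH AN APPLICATION TO TENT AND LOGISTIC MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note we study an interval map driven by bounded additive noise of size $\sigma$, with a bounded density whose support contains $0$. We compare the Pesin integral of the noisy data with the entropy rate of their itinerary. For data read modulo one, the two agree only if every branch is affine and onto. For two classes of unimodal maps, their difference is asymptotic to an explicit positive constant times $\sigma^{1/\ell}$, where $\ell$ is the order of the turning point. The classes are piecewise expanding maps with non-periodic turning point, and Collet–Eckmann maps $c-x^\ell$ with subexponential recurrence. In both cases the map must send an interval into its interior. In particular, the Crutchfield–Packard noise exponent of the symmetric tent maps in the first class equals one.

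**Keywords:** nonlinear autoregression, Pesin's formula, entropy filtering, symbolic dynamics, unimodal map.

## 1. Introduction

Nonlinear autoregressions are the usual model for a chaotic system with dynamical noise. Let $\tau$ be a piecewise monotone map, and suppose that we observe a stationary series

$$X_i=\tau(X_{i-1})+\sigma\xi_i, \tag{1.1}$$

with *iid* errors $\xi_i$. Let $f_\sigma$ be the density of $X_i$, and let $Y_i$ be the label of the interval of monotonicity containing $X_i$. Put

$$\lambda_\sigma=\int\log|\tau'|\,f_\sigma\,dx,\qquad h_\sigma=\lim_{n\to\infty}\frac1nH(Y_1,\dots,Y_n),$$

where $H$ is Shannon entropy. Without noise, Pesin's formula identifies both quantities with the metric entropy $h(\tau)$. Doosti et al. [7] estimate $\tau'$ and the marginal density by wavelets and, following Babu et al. [2], propose to filter the entropy through this formula. Their density estimators target $f_\sigma$, so substituting them targets $\lambda_\sigma$. We ask when $\lambda_\sigma$ is the entropy of the observed itinerary, and by how much it fails otherwise.

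Entropy under noise has been studied from several sides. Crutchfield and Packard [5] found numerically that $h_\sigma-h(\tau)$ grows like a power of $\sigma$. Kifer [12] proved convergence of coarse-grained entropies for hyperbolic attractors, and Yano [21] treated noise which itself causes the coarse-graining. The entropy formula of Ledrappier and Young [14] concerns an observer who is told the noise. Baladi and Viana [3] and Shen [20] proved convergence of stationary densities for nonuniformly expanding interval maps. We know of no earlier proof of a power law for $h_\sigma$, even for the tent map.

For the noise and the two classes of maps specified in Section 2.1, with turning point $0$, we prove

$$h_\sigma-\lambda_\sigma\sim f(0)\big(a_-^{-1/\ell}+a_+^{-1/\ell}\big)\,\mathcal E_\ell(Z)\,\sigma^{1/\ell},\qquad\sigma\to0. \tag{1.2}$$

Here $f$ is the invariant density of $\tau$, and $\tau(0)-\tau(x)\sim a_\pm|x|^\ell$ as $x\to0\pm$. The variable $Z$ is the noise accumulated along the orbit of $0$, and $\mathcal E_\ell$ is an explicit entropy functional. The result covers almost every logistic map without an attracting cycle. The skew tent map of [7], read modulo one, belongs to the only family with no defect.

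Section 2 gives the assumptions and an exact formula for the defect. Section 3 describes $f_\sigma$ near the turning point. Formula (1.2) is proved in Section 4. In Section 5 we return to entropy filtering and give examples.

## 2. Preliminaries

We first describe the model and then express the defect as a sum of nonnegative terms.

### 2.1. Maps and noise

The errors have a bounded density $\kappa$ whose support lies in $[-1,1]$ and contains $0$. We write $\kappa_\sigma$ for the density of $\sigma\xi$.

Except in Theorem 2.1, $\tau$ is a continuous map of a compact interval $I$ into its interior. It increases to the left of the interior point $0$ and decreases to the right. Put $c_k=\tau^k(0)$ and $A_k=(\tau^{k-1})'(c_1)$, so that $A_1=1$. We assume one of the following.

**(A)** $\tau$ is $C^2$ on each closed side of $0$, $\inf|\tau'|>1$, and $0$ is not periodic. We set $\ell=1$ and $a_\pm=|\tau'(0\pm)|$.

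**(B)** $\tau(x)=c_1-x^\ell$ with $\ell\ge2$ even, $\liminf k^{-1}\log|A_k|>0$, and $\lim k^{-1}\log|c_k|=0$. We set $a_\pm=1$.

In both cases $c_1>0$. We use these classical facts (see [6], [13], [15]).

* Every open subinterval of $I$ has an iterate containing $0$.
* There is a unique absolutely continuous invariant probability $\mu=f\,dx$, and its entropy is $h(\tau)=\int\log|\tau'|\,d\mu$.
* Under (B), all periodic points are repelling and the Schwarzian derivative is negative. Hence, on an interval where $|(\tau^n)'|$ does not vanish, its minimum is attained at an endpoint.
* Under (B), derivatives grow uniformly exponentially along orbit segments avoiding a fixed neighbourhood of $0$ (Mañé's theorem).

Positive constants $C,c$ depend only on $\tau$ and $\kappa$, while $C_m$ may also depend on $m$. We always take $\sigma$ small. The threshold may depend on the parameters $m,R$ below, but never on $n$ or $N$.

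The stationary law $\mu_\sigma=f_\sigma dx$ on $I$ is unique. Indeed, the transition density depends continuously in $L^1$ on the starting point, so mutually singular stationary laws have disjoint supports. A stationary density is the convolution of a bounded and an integrable function, hence continuous. Its support therefore contains an interval. The support is also $\tau$-invariant, so it contains $0$.

Mixtures of translates of $\kappa_\sigma$ by points of $I$ form a compact subset of $L^1$. Consequently, from any initial law, the Cesàro means of the marginal densities converge to $f_\sigma$ in $L^1$.

### 2.2. Entropy of the itinerary

For a random variable $G\ge0$ let $\operatorname{Ent}G=\mathbb E(G\log G)-\mathbb EG\log\mathbb EG$. Recall that

$$\operatorname{Ent}G=\sup_{\mathbb Ee^V\le1}\mathbb E(GV)=\inf_{b>0}\mathbb E\Big(G\log\frac Gb-G+b\Big)\le\frac{\operatorname{Var}G}{\mathbb EG}. \tag{2.1}$$

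Thus Ent is positively homogeneous and subadditive, also for mixtures. For a function $g\ge0$ put

$$\mathcal Jg(y)=\operatorname{Ent}g(y-\sigma\xi).$$

The integrand in the infimum in (2.1) is nonnegative, and the infimum is attained at $b=\mathbb EG$. By Fatou's lemma, integrals of $\mathcal Jg$ are lower semicontinuous under $L^1_{\rm loc}$ convergence of $g$.

Let $P_a$ be the transfer operator of the branch with label $a$, and let $P=\sum_aP_a$. For a word $w=(w_1,\dots,w_N)$ define

$$L_wg=P_{w_N}\big(\kappa_\sigma*\cdots P_{w_2}(\kappa_\sigma*P_{w_1}g)\big),\qquad\Psi_N(g)=\sum_{|w|=N}\int\mathcal JL_wg\,dy.$$

The entropy balance in the next proof is of the kind used by Ruelle [18] and by Nair and Evans [16].

**Theorem 2.1** *Let $\tau$ have finitely many strictly monotone $C^1$ branches, with $\log|\tau'|$ integrable. Consider a stationary solution of (1.1) on a compact interval, or on $[0,1]$ modulo one. Then $\Psi_N(f_\sigma)$ is nondecreasing in $N$, and*

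$$h_\sigma-\lambda_\sigma=\lim_{N\to\infty}\Psi_N(f_\sigma)\ge0. \tag{2.2}$$

*Modulo one, $h_\sigma=\lambda_\sigma$ if and only if $f_\sigma\equiv1$ and every branch is affine and onto $[0,1]$.*

**Proof.** Monotonicity follows from subadditivity and $f_\sigma=\sum_a\kappa_\sigma*P_af_\sigma$.

Write $\mathsf h$ for differential entropy and $Y_i^j=(Y_i,\dots,Y_j)$. The sequence $D_N=\mathsf h(X_0\mid Y_{-N}^{-1})$ is nonincreasing and bounded below by $-\log\|\kappa_\sigma\|_\infty$, so it converges. Also $H_N=H(Y_0\mid Y_{-N+1}^{-1})\to h_\sigma$. Conditioning on $Y_0$ and changing variables on each branch gives

$$\mathsf h\big(\tau(X_0)\mid Y_{-N+1}^0\big)=D_{N-1}-H_N+\lambda_\sigma.$$

Therefore

$$\Psi_N(f_\sigma)=\mathsf h(X_1\mid Y_{-N+1}^0)-\mathsf h\big(\tau(X_0)\mid Y_{-N+1}^0\big)=D_N-D_{N-1}+H_N-\lambda_\sigma,$$

which proves (2.2).

If the defect vanishes modulo one, then $\Psi_1(f_\sigma)=0$. Each $P_af_\sigma$ is then invariant under rotation by $\sigma(t-t')$ for $\kappa\otimes\kappa$-almost every $(t,t')$, and so is constant. Hence $f_\sigma\equiv1$ and each $P_a1$ is constant, which means that each branch is affine and onto. Conversely, under these conditions every $L_w1$ is constant. ■

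We now define the constant in (1.2). For a bounded random variable $W$ put

$$q(v)=\ell^{-1}|v|^{1/\ell-1}\mathbf 1_{\{v<0\}},\qquad\mathcal E_\ell(W)=\int_{\mathbb R}\operatorname{Ent}q(v-W)\,dv.$$

In particular,

$$\mathcal E_1(W)=-\int\Pr(W>v)\log\Pr(W>v)\,dv$$

is the cumulative residual entropy of Rao et al. [17]. Let

$$Z_k=\sum_{i=1}^k\frac{\xi_i}{A_i},\qquad Z=\lim_kZ_k,\qquad q_k(v)=\mathbb Eq(v-Z_k),$$

and

$$\Delta_k=\int\operatorname{Ent}q_{k-1}(v-\xi/A_k)\,dv.$$

**Lemma 2.2** *We have $\mathcal E_\ell(Z)=\sum_{k\ge1}\Delta_k\in(0,\infty)$.*

**Proof.** Let $|W|\le1$. Then $\operatorname{Ent}q(v-W)$ vanishes for $v>2$. It is at most $C|v|^{1/\ell-3}$ for $v<-2$, by (2.1). On $[-2,2]$ it is at most $1+\mathbb E(q\log^+q)(v-W)$. By scaling, $\mathcal E_\ell(W)\le C\|W\|_\infty^{1/\ell}$ for all bounded $W$.

For independent $W,W'$, the chain rule for Ent and translation invariance give

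$$\mathcal E_\ell(W+W')=\mathcal E_\ell(W)+\int\operatorname{Ent}_{W'}\mathbb E_W\,q(v-W-W')\,dv.$$

The last term lies between $0$ and $\mathcal E_\ell(W')$. Hence $\mathcal E_\ell(Z_m)=\sum_{k\le m}\Delta_k$, and this tends to $\mathcal E_\ell(Z)$. Finally, $\Delta_1>0$ because $q$ has no nonzero period. ■

## 3. The stationary density near the turning point

We begin with the perturbed orbit of $0$. The proof uses the binding argument of Benedicks and Carleson [4], which was adapted to noise in [3] and [20].

**Lemma 3.3** *Let $x_0=0$, $x_k=\tau(x_{k-1})+\sigma\xi_k$ and $\Lambda_k=\prod_{i=1}^{k-1}|\tau'(x_i)|$. There is $\theta<1$, independent of $\sigma$, such that $\mathbb E\Lambda_k^{-1/\ell}\le C\theta^k$.*

**Proof.** Under (A) this is obvious, so assume (B). For any sequence in $I$ with $|x_{i+1}-\tau(x_i)|\le\sigma$, write $\Pi(i,n)=\prod_{j=i}^{n-1}|\tau'(x_j)|$. Call a time $i$ *deep* if $|x_i|^\ell<\sigma$. Put $\alpha=1/(4\ell)$.

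*Bound stretches.* Suppose $|x_0|<\delta$. Let $r=|x_0|^\ell+\sigma$, and let $p$ be the least integer with $|A_p|\ge r^{\alpha-1}$. For small $\delta$, assumption (B) gives $p\le C\log(1/r)$ and $|c_k|\ge r^{\alpha/2}$ for $1\le k\le p$. By induction,

$$|x_k-c_k|\le2r|A_k|\sum_{j\ge1}|A_j|^{-1}\le Cr^\alpha,\qquad1\le k\le p.$$

Indeed, while this bound holds, $\tau'$ equals $\tau'(c_k)(1+O(r^{\alpha/2}))$ between $x_k$ and $c_k$. A product of at most $p$ such error factors lies in $[1/2,2]$.

It follows that $\Pi(1,k)\ge|A_k|/2$ for $k\le p$, and that none of the times $1,\dots,p$ is deep. If time $0$ is not deep, then $r\le2|x_0|^\ell$, and

$$\Pi(0,p)\ge\tfrac12|x_0|^{-3/4}\ge4e^{\gamma p}$$

for small $\delta$ and $\gamma>0$. We now fix $\delta$. The constant $\gamma$ may still be decreased.

*Free stretches.* We first show, by an argument of Guckenheimer [8], that

$$|\tau^n(x)|\le\min_{0\le i<n}|\tau^i(x)|\quad\Longrightarrow\quad|(\tau^n)'(x)|\ge1. \tag{3.1}$$

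Suppose $|\tau^n(x)|=|\tau^i(x)|$ for some $i<n$. Since $\tau$ is even, $\tau^n(x)$ is periodic and $|(\tau^{n-i})'(\tau^ix)|>1$. Induction on $n$ handles the first $i$ steps. Otherwise, $x$ lies in a component of the bounded open subset of $\mathbb R$ where all the inequalities are strict. There $\tau^n$ has no critical point, and the previous case applies at both endpoints. The minimum principle gives (3.1).

By Mañé's theorem, (3.1) and compactness, there is $n_0$ with the following property for small $\sigma$. Any $n_0$ steps outside $(-\delta,\delta)$ contribute a factor at least $2$ to $\Pi$. Fewer such steps, ending in $(-\delta,\delta)$, contribute at least $1/2$. So $n$ steps outside contribute at least $ce^{\gamma n}$, and at least $e^{\gamma n}/4$ if they end in $(-\delta,\delta)$.

If $[i,n)$ contains no deep time, split it into alternating free and bound stretches. Only the last can be unfinished, and it is free if $n$ is deep. Hence

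$$\Pi(i,n)\ge c\sigma^{1-1/\ell}e^{\gamma(n-i)},\qquad\text{and}\qquad\Pi(i,n)\ge\tfrac14e^{\gamma(n-i)}\ \text{ if $n$ is deep}. \tag{3.2}$$

*Deep returns.* Start the random orbit at any $x_0$ with $|x_0|^\ell<\sigma$, and let $\nu\le\infty$ be the next deep time. The first bound stretch has $\Lambda_p\ge\sigma^{\alpha-1}/4$. We may assume $e^{\gamma p}\le\sigma^{-\alpha}$. By (3.2),

$$\Lambda_k\ge ce^{\gamma k}\quad(k\le\nu),\qquad\Lambda_\nu\ge c\sigma^{2\alpha-1}e^{\gamma\nu}\quad(\nu<\infty). \tag{3.3}$$

Fix $\xi_2,\dots,\xi_n$ and regard $x_n=F(x_1)$ as a function of $x_1$. Let $\varrho=\epsilon_0\sigma^{1/\ell}$, with $\epsilon_0$ a small constant. On $\{\nu=n\}$, pull back the interval of radius $2\varrho$ about $x_n$ along the orbit. By (3.2) and backward induction, its radius at time $i$ is at most $16\varrho e^{-\gamma(n-i)}$, and the distortion is at most $2$. Here we use $|x_i|\ge\sigma^{1/\ell}$. At time $1$ its length is less than $\sigma$, by (3.3).

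Thus $\{x_1:\nu=n,\ |x_n|<\varrho\}$ is covered by disjoint intervals of total length at most $4\sigma$, each mapped by $F$ onto $(-\varrho,\varrho)$ with bounded distortion. The density of $x_1$ is at most $C/\sigma$. Therefore $\Pr(\nu=n,\ |x_n|<t)\le Ct/\varrho$ for all $t>0$. Together with (3.3), this gives

$$\mathbb E\big(\Lambda_{n+1}^{-1/\ell};\,\nu=n\big)\le C\sigma^{(1-2\alpha)/\ell}\varrho^{1/\ell-1}e^{-\gamma n/\ell}\le C\sigma^{2\alpha/\ell}e^{-\gamma n/\ell}.$$

Let $S_n$ be the supremum, over such $x_0$, of $\mathbb E\sum_{k\le n}e^{\gamma k/(2\ell)}\Lambda_k^{-1/\ell}$. By (3.3) and the strong Markov property, $S_n\le C+C\sigma^{2\alpha/\ell}S_{n-1}$. So $S_n$ is bounded uniformly in $n$ and small $\sigma$. ■

Next we decompose the marginal density. The decomposition is a random version of Hofbauer's tower [9]. Its singularities are the spikes known from the deterministic case (see Ruelle [19]).

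Put $\tau_i=\tau+\sigma\xi_i$. Given the noise, let $U_0$ be uniform on $(0,\tau_0(0))$, and let $U_n=\tau_n(U_{n-1})$. Denote the unconditional density of $U_n$ by $g_n$.

Given the noise, the density of $U_n$ is a sum of *pieces*, one for each itinerary of $U_0,\dots,U_{n-1}$. A piece $\rho$ lives on an open interval $T$, where it is a constant multiple of the absolute derivative of an inverse branch. Let $d(y)=\operatorname{dist}(y,\partial T)$. Let $\psi$ be the inverse branch on $T$ of any number of the most recent steps. Then

$$|(\log\rho)'(y)|\le\frac C{d(y)},\qquad|\psi'(y)|\le C|\psi'(z)|, \tag{3.4}$$

where $z$ is the endpoint nearest to $y$. Under (A), this is bounded distortion. Under (B), it holds because $|\psi'|^{-1/2}$ is positive and concave, by the negative Schwarzian derivative.

For $n\ge1$, each endpoint of $T$ has the form $\tau_n\circ\dots\circ\tau_{n-k+1}(0)$. Either it pulls back to $0$ at time $n-k$, or $k=n+1$ and it pulls back to the right endpoint of the initial interval. We call $k$ its *age*; it is almost surely unique. In the piece followed by $U_n$, let $K_n$ be the age of the nearest endpoint and $d_n$ the distance to it.

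For $m\ge1$ put $s_m=\frac14\min_{1\le k\le m}|c_k|$. Call a piece *wide* if $T\supset(-s_m,s_m)$, and *narrow* otherwise. Let $b_n=\mathbb E\sum\rho(0)$, where the sum is over the wide pieces at time $n$.

**Lemma 3.4** *For $n,k\ge1$, $s,t>0$ and Borel sets $B$,*

$$\Pr(K_n=k,\ d_n\le t)\le C\theta^kt^{1/\ell}, \tag{3.5}$$

$$\Pr(|U_n|<s)\le Cs,\qquad\Pr(U_n\in B)\le C|B|^{1/\ell}. \tag{3.6}$$

*For $s\le s_m/2$,*

$$\Pr(|U_n|<s,\ \text{narrow piece})\le C\theta^ms,\qquad\int_{-s}^s|g_n-b_n|\le C\theta^ms+C_ms^2. \tag{3.7}$$

**Proof.** Let $M_n$ be the least number $\ge1$ such that $\Pr(|U_i|<s)\le M_ns$ for all $s>0$ and $i\le n$. Then $M_0\le C$.

Condition on $\xi_{n-k+1},\dots,\xi_n$, and form $x_k,\Lambda_k$ from these errors as in Lemma 3.3. Suppose $K_n=k\le n$ and $d_n\le t$. Applying (3.4) to the last $k-1$ steps gives $|\tau(U_{n-k})-c_1|\le Ct/\Lambda_k$. Hence

$$|U_{n-k}|\le C(t/\Lambda_k)^{1/\ell}. \tag{3.8}$$

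Since $U_{n-k}$ is independent of the conditioning errors, the conditional probability of $\{K_n=k,\ d_n\le t\}$ is at most

$$CM_{n-1}(t/\Lambda_k)^{1/\ell}. \tag{3.9}$$

For $k=n+1$ it is at most $\min(1,Ct/\Lambda_k)$, so (3.9) holds again.

By (3.4), $\rho(y)$ is at most $C/d(y)$ times the mass of $\rho$ between $y$ and the nearest endpoint. Take $t=|y-x_k|$ in (3.9). The density of $U_n$ on $\{K_n=k\}$ is then at most

$$CM_{n-1}\,\mathbb E\big(\Lambda_k^{-1/\ell}|y-x_k|^{1/\ell-1}\big). \tag{3.10}$$

Now $\int_{-s}^s|y-x|^{1/\ell-1}dy\le Cs|x|^{1/\ell-1}$, and $\Lambda_k^{-1/\ell}|x_k|^{1/\ell-1}\le C\Lambda_{k+1}^{-1/\ell}$. By Lemma 3.3,

$$\Pr(K_n=k,\ |U_n|<s)\le CM_{n-1}\theta^ks.$$

If $|U_n|<s_m$ and its piece is narrow, the nearest endpoint lies in $(-3s_m,3s_m)$. For small $\sigma$ this forces $K_n>m$. So narrow pieces give $(-s,s)$ a mass at most $CM_{n-1}\theta^ms$ when $s\le s_m$.

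By (3.4), the expected sum of the wide pieces is bounded by $C_m$ and is $C_m$-Lipschitz on $[-s_m/2,s_m/2]$. Therefore

$$M_n\le\max\big(M_{n-1},\ C_m+C\theta^mM_{n-1}\big).$$

Choosing one $m$ with $C\theta^m\le1/2$ shows that $M_n\le C$. The estimates above now give all the assertions, for every $m$. ■

**Theorem 3.5** *As $\sigma\to0$, $\mu_\sigma\to\mu$ weakly. The limit $f(0)=\lim_{s\to0}\mu(-s,s)/(2s)$ exists and is positive, and*

$$f_\sigma(\sigma^{1/\ell}\,\cdot)\to f(0)\quad\text{in }L^1_{\rm loc}.$$

*Moreover, every limit point $b$ of $n^{-1}\sum_{i\le n}b_i$ satisfies $|b-f(0)|\le C\theta^m+o(1)$ as $\sigma\to0$.*

**Proof.** The bounds (3.6) pass to $\mu_\sigma$ by Cesàro convergence. So every weak limit of $\mu_\sigma$ is invariant and absolutely continuous, and hence equals $\mu$. By (3.7),

$$\frac1{2s}\int_{-s}^s|f_\sigma-b|\le C\theta^m+C_ms,\qquad s\le s_m/2. \tag{3.11}$$

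Thus $\limsup_{\sigma\to0}|b-\mu(-s,s)/(2s)|\le C\theta^m+C_ms$. Since $m$ is arbitrary, $\mu(-s,s)/(2s)$ is Cauchy as $s\to0$. The assertion on $b$ follows. Taking $s=R\sigma^{1/\ell}$ in (3.11) gives the $L^1_{\rm loc}$ convergence.

For positivity, use (3.5) to choose $t_0$ with $\Pr(d_n>t_0)\ge1/2$. Divide $I$ into finitely many equal intervals of length at most $t_0/2$. By (3.4), each $g_n$ is at least $c$ on one of them. Averaging and passing to subsequences, the same holds for $f_\sigma$ and then for $f$, with a smaller $c$. Some iterate of that interval is a neighbourhood of $0$. Since $\tau$ is Lipschitz and $\mu$ is invariant, $f\ge c$ near $0$. ■

## 4. Asymptotic size of the defect

**Theorem 4.6** *Let the noise be as in Section 2.1, and let $\tau$ satisfy (A) or (B). Then*

$$\lim_{\sigma\to0}\frac{h_\sigma-\lambda_\sigma}{\sigma^{1/\ell}}=f(0)\big(a_-^{-1/\ell}+a_+^{-1/\ell}\big)\,\mathcal E_\ell\Big(\sum_{k\ge1}\frac{\xi_k}{(\tau^{k-1})'(c_1)}\Big),$$

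*and the limit is positive and finite.*

The theorem rests on two lemmas. The first computes the contribution of an endpoint of given age. Put

$$w^{k,\pm}=(\pm,\operatorname{sign}c_1,\dots,\operatorname{sign}c_{k-1}),\qquad V_k=[c_k-R\sigma,\ c_k+R\sigma],$$

$$Q_k^\pm(g)=\sigma^{-1/\ell}\int_{V_k}\mathcal JL_{w^{k,\pm}}g\,dy.$$

**Lemma 4.7** *Let $g^\sigma\ge0$ and $g^\sigma(\sigma^{1/\ell}\cdot)\to1$ in $L^1_{\rm loc}$. Then*

$$\lim_{R\to\infty}\liminf_{\sigma\to0}Q_k^\pm(g^\sigma)\ge a_\pm^{-1/\ell}\Delta_k.$$

*If the convergence is locally uniform, then $\limsup_{\sigma\to0}Q_k^\pm(g^\sigma)\le a_\pm^{-1/\ell}\Delta_k$ for every $R$.*

**Proof.** Set $G_k(u)=\sigma^{1-1/\ell}(L_{w^{k,\pm}}g^\sigma)(c_k+\sigma u)$. By homogeneity,

$$Q_k^\pm(g^\sigma)=\int_{-R}^R\operatorname{Ent}G_k(u-\xi)\,du.$$

The function $G_1$ is the density of the image of $g^\sigma(\sigma^{1/\ell}x)\mathbf 1_{\{\pm x>0\}}dx$ under $x\mapsto(\tau(\sigma^{1/\ell}x)-c_1)/\sigma$. Under (B) this map equals $-a_\pm|x|^\ell$. Under (A) it converges to that function in $C^1_{\rm loc}$ on the closed half-line.

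Likewise, $G_{k+1}$ is the image of $\kappa*G_k$ under one branch of $u\mapsto(\tau(c_k+\sigma u)-c_{k+1})/\sigma$. This branch tends to $\tau'(c_k)u$ in $C^1_{\rm loc}$. By induction,

$$G_k(u)\to a_\pm^{-1/\ell}|A_k|^{-1}q_{k-1}(u/A_k)\quad\text{in }L^1_{\rm loc}.$$

For this limit, the integral of Ent over $\mathbb R$ is $a_\pm^{-1/\ell}\Delta_k$. Lower semicontinuity gives the first assertion.

In the locally uniform case, $G_1\le Cq$ on bounded sets. So each $G_k$ is bounded in $L^p_{\rm loc}$ for some $p>1$. Then $G_k\log G_k$ and $(\kappa*G_k)\log(\kappa*G_k)$ are locally uniformly integrable, and the integrals over $[-R,R]$ converge. ■

The second lemma bounds all other contributions. Let $\omega(v)=\log(1+v^{-2})$.

**Lemma 4.8** *For every piece $\rho$ and every $y$,*

$$\mathcal J\rho(y)\le\frac C\sigma\int_{|u-y|\le3\sigma}\rho(u)\,\omega\big(d(u)/\sigma\big)\,du.$$

**Proof.** Suppose first that $y\in T$ and $d(y)\ge2\sigma$. By (3.4), $\log\rho$ oscillates by at most $C\sigma/d(y)$ on $[y-\sigma,y+\sigma]$. Then (2.1) gives $\mathcal J\rho(y)\le C\rho(y)\sigma^2/d(y)^2$, which suffices.

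Otherwise, $d(u)\le5\sigma$ for all $u\in T$ in the range of integration. Put $b=\sigma^{-1}\int_{|u-y|\le3\sigma}\rho$; we may assume $b>0$. By (3.4), $\rho(u)\le Cb\sigma/d(u)$ for $u\in T$ with $|u-y|\le\sigma$. Using this $b$ in (2.1),

$$\mathcal J\rho(y)\le b+\frac C\sigma\int_{|u-y|\le\sigma}\rho(u)\log^+\frac{C\sigma}{d(u)}\,du.$$

It remains to note that $1+\log^+(C/v)\le C\omega(v)$ for $0<v\le5$. ■

**Proof of Theorem 4.6.** Fix $m$ and $R$. If $k<k'\le m$ and $V_k$ meets $V_{k'}$, then $c_k=c_{k'}$ for small $\sigma$. In that case neither word $w^{k,\pm}$ is a suffix of either word $w^{k',\pm}$. Otherwise $0$ and $c_{k'-k}$ would follow the same $k$ injective branches to the same point, and $0$ would be periodic. So, for each $y$, the sets of words ending in the various $w^{k,\pm}$ with $y\in V_k$ are disjoint.

*Lower bound.* By stationarity, the sum of $L_wf_\sigma$ over the words of length $m$ ending in $w^{k,\pm}$ is $L_{w^{k,\pm}}f_\sigma$. Theorem 2.1 and subadditivity give

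$$\sigma^{-1/\ell}(h_\sigma-\lambda_\sigma)\ge\sigma^{-1/\ell}\Psi_m(f_\sigma)\ge\sum_{k\le m}\sum_\pm Q_k^\pm(f_\sigma).$$

By Theorem 3.5, Lemma 4.7 applies to $f_\sigma/f(0)$. Let $\sigma\to0$, then $R\to\infty$, then $m\to\infty$, and use Lemma 2.2.

*Upper bound.* Let $n>N\ge m$. Consider the pieces at time $n$ with $\xi_n$ replaced by $0$. This only translates them, so $K_n$ and $d_n$ are unchanged. For $|w|=N$, the function $L_wg_{n-N}$ is the expected sum of the pieces whose itinerary ends in $w$.

Call a piece *grouped at $y$* if, for some $k\le m$ with $y\in V_k$, it descends along $w^{k,\pm}$ from a wide piece $\rho$ at time $n-k$. Averaging this descendant over the later errors gives $L_{w^{k,\pm}}\rho$. At each $y$ the groups are disjoint, and all members of a group have the same itinerary. Apply subadditivity at each $y$ and integrate:

$$\Psi_N(g_{n-N})\le\sigma^{1/\ell}\sum_{k\le m}\sum_\pm\mathbb E\sum_{\substack{\rho\text{ wide}\\\text{at time }n-k}}Q_k^\pm(\rho)+\mathbb E\int\sum_{\substack{\rho\text{ not}\\\text{grouped at }y}}\mathcal J\rho(y)\,dy=T_1+T_2.$$

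By (3.4), $\rho(\sigma^{1/\ell}\cdot)/\rho(0)\to1$ locally uniformly, and uniformly over wide pieces. Lemma 4.7 therefore yields

$$T_1\le\sigma^{1/\ell}\sum_{k\le m}\sum_\pm b_{n-k}\big(a_\pm^{-1/\ell}\Delta_k+o(1)\big), \tag{4.1}$$

where $o(1)$ does not depend on $n$ or $N$.

To estimate $T_2$, note the following. If an event $\mathcal A$ satisfies $\Pr(\mathcal A,\ d_n\le t)\le Mt^{1/\ell}$ for all $t$, then for $v_0\ge0$,

$$\mathbb E\big(\omega(d_n/\sigma);\ \mathcal A,\ d_n\ge v_0\sigma\big)\le M\sigma^{1/\ell}\int_{v_0}^\infty v^{1/\ell}|\omega'(v)|\,dv\le\frac{CM\sigma^{1/\ell}}{1+v_0}. \tag{4.2}$$

By Lemma 4.8 and Fubini's theorem, $T_2\le C\,\mathbb E(\omega(d_n/\sigma);\mathcal B)$. Here $\mathcal B$ is the event that the piece of $U_n$ is not grouped at some $y$ within $3\sigma$ of $U_n$. We split $\mathcal B$ into three parts.

(i) $K_n>m$. By (3.5) and (4.2), the contribution is at most $C\theta^m\sigma^{1/\ell}$.

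(ii) $K_n=k\le m$, and the piece at time $n-k$ is wide. The last $k$ letters then form $w^{k,\pm}$, so the piece is grouped throughout $V_k$. Hence $|U_n-c_k|>(R-3)\sigma$. The nearest endpoint is within $C_m\sigma$ of $c_k$, so $d_n\ge R\sigma/2$ when $R$ is large in terms of $m$. By (3.5) and (4.2), the contribution is at most $C\sigma^{1/\ell}/R$.

(iii) $K_n=k\le m$, and the piece at time $n-k$ is narrow. Here $\Lambda_k\ge|A_k|/2$. By (3.8) and (3.7), there is $t_m>0$ such that this case occurs together with $d_n\le t$ with probability at most $C\theta^mt^{1/\ell}$, for $t\le t_m$. For $d_n>t_m$ we have $\omega(d_n/\sigma)\le C_m\sigma^2$. The contribution is at most $C\theta^m\sigma^{1/\ell}+C_m\sigma^2$.

Altogether,

$$T_2\le C(\theta^m+R^{-1})\sigma^{1/\ell}+C_m\sigma^2. \tag{4.3}$$

Now average over $n$. Since $\Psi_N$ is convex and lower semicontinuous, (4.1) and (4.3) bound $\Psi_N(f_\sigma)$, with $b_{n-k}$ replaced by a limit point $b$ of its Cesàro means. The bound does not depend on $N$. By Theorems 2.1 and 3.5 and Lemma 2.2,

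$$\limsup_{\sigma\to0}\frac{h_\sigma-\lambda_\sigma}{\sigma^{1/\ell}}\le f(0)\big(a_-^{-1/\ell}+a_+^{-1/\ell}\big)\mathcal E_\ell(Z)+C(\theta^m+R^{-1}).$$

Letting $R\to\infty$ and then $m\to\infty$ completes the proof. ■

## 5. Application to entropy filtering

In this section we regard $h_\sigma$ and $\lambda_\sigma$ as approximations to $h(\tau)$. Their combined bias has order $\sigma^{1/\ell}$, up to logarithms, under a mixing assumption.

**Theorem 5.9** *Under the assumptions of Theorem 4.6, $h_\sigma$ and $\lambda_\sigma$ tend to $h(\tau)$. For small $\sigma$,*

$$|h_\sigma-h(\tau)|+|\lambda_\sigma-h(\tau)|\ge c\sigma^{1/\ell}.$$

*Suppose also that $[c_2,c_1]$ is invariant and that each of its subintervals is eventually mapped onto it. Then the left side is at most $C\sigma^{1/\ell}\log^2(1/\sigma)$.*

**Proof.** Weak convergence and $\mu_\sigma(-s,s)\le Cs$ give $\lambda_\sigma\to h(\tau)$. Theorem 4.6 then gives the convergence of $h_\sigma$ and the lower bound. It remains to bound $|\lambda_\sigma-h(\tau)|$.

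Under the additional assumption, correlations decay exponentially ([10] for (A), [11] for (B)). That is, for some $\vartheta<1$ and all Lipschitz $F,\varphi$,

$$\Big|\int F\cdot\varphi\circ\tau^n\,d\mu-\int F\,d\mu\int\varphi\,d\mu\Big|\le C\vartheta^n\|F\|_{\rm Lip}\|\varphi\|_{\rm Lip}. \tag{5.1}$$

Also $f\ge c$ on $[c_2,c_1]$, because this holds near $0$.

We have $c_3>c_2$. Otherwise $c_2$ would be a repelling fixed point, and $\tau(I)\subset\operatorname{int}I$ would force a non-repelling fixed point to its left. Hence an interval $[c_2-C\sigma,c_1+\sigma]$ is invariant for (1.1) and carries $\mu_\sigma$. By (3.6), the $\mu_\sigma$-mass outside $[c_2,c_1]$ is at most $C\sigma^{1/\ell}$.

By (3.4), every piece satisfies $\|\rho(\cdot+t)-\rho\|_1\le C\int\rho\min(1,t/d)$. Put $\eta(t)=Ct\log(1/t)$ under (A) and $\eta(t)=Ct^{1/\ell}$ under (B). By (3.5), $\eta(t)$ bounds the $L^1$ modulus of continuity of $f_\sigma$, $Pf_\sigma$ and $f$ for small $t$. In particular, $\|f_\sigma-Pf_\sigma\|_1\le\eta(\sigma)$.

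Let $\phi$ be an even mollifier of width $\sigma^{3\ell}$, and put $F=(f_\sigma*\phi)/(f*\phi)$ on $[c_2,c_1]$. Then

$$F\le C/\sigma,\qquad\|F\|_{\rm Lip}\le\sigma^{-C},\qquad\|Ff-f_\sigma\|_1\le C\sigma^{1/\ell}.$$

Let $\varphi$ equal $\log|\tau'|$ outside $(-\sigma,\sigma)$, with linear interpolation inside. This changes the integrals against $\mu$ and $\mu_\sigma$ by $O(\sigma)$. Comparing $f_\sigma$ with $P^nf_\sigma$ and using (5.1), we obtain

$$|\lambda_\sigma-h(\tau)|\le C\sigma+\|\varphi\|_\infty\big(n\eta(\sigma)+C\sigma^{1/\ell}\big)+\sigma^{-C}\vartheta^n.$$

Here $\|\varphi\|_\infty\le C$ under (A), and $\|\varphi\|_\infty\le C\log(1/\sigma)$ under (B). Take $n$ to be a large multiple of $\log(1/\sigma)$. ■

**Example 5.10** Let $\tau$ be the skew tent map of [7], with slopes $3$ and $-3/2$ on $[0,1]$. If the data are read modulo one, the uniform law is stationary. Theorem 2.1 gives

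$$h_\sigma=\lambda_\sigma=h(\tau)=\log3-\tfrac23\log2$$

at every noise level. So this test case cannot reveal the defect.

Now lower the peak and consider $b\tau$ with $2/3<b<1$, on a suitable subinterval of $(0,1)$. For a fixed itinerary, each iterate of the turning point $1/3$ is a polynomial in $b$ without constant term. Hence, after translation, (A) holds for all but countably many $b$. For these values,

$$h_\sigma-\lambda_\sigma\sim b^{-1}f(1/3)\,\mathcal E_1(Z)\,\sigma.$$

**Example 5.11** Let $\tau(x)=1-s|x|$, where $1<s<2$ and $0$ is not periodic. Here $\lambda_\sigma=h(\tau)=\log s$. Theorem 4.6 gives

$$h_\sigma=\log s-\frac{2f(0)}s\,\sigma\int\Pr(Z>v)\log\Pr(Z>v)\,dv+o(\sigma).$$

For these maps, this proves a power law of the kind observed in [5], with exponent one and an explicit coefficient.

**Example 5.12** Write the logistic family as $\tau(x)=c_1-x^2$, with $0<c_1<2$. By Avila and Moreira [1], almost every parameter without an attracting cycle is Collet–Eckmann with polynomial recurrence, and so satisfies (B). For these parameters,

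$$h_\sigma-\lambda_\sigma\sim2f(0)\,\mathcal E_2(Z)\,\sqrt\sigma.$$

At least one of $h_\sigma$ and $\lambda_\sigma$ therefore misses $h(\tau)$ by at least $c\sqrt\sigma$. When $|\tau'|$ is not constant, we have not determined how the bias is divided between them.
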